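\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}

\title{Self-Correcting Muon$^p$: The Exact Tradeoff Between Memory and Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Muon$^p$ optimizer of Dong and Sawin computes $US^pV^\top$ by a recurrence that consults the gradient $G=USV^\top$ at every step. Such a recurrence can be \emph{self-correcting}: every small error in its stored matrices dies out. We determine how fast this can happen. Among all fixed recurrences that store $k$ matrices and use sums, products, transposes and inverses, the best contraction factor at condition number $\kappa$ is $1-\Theta(\kappa^{-\gamma_k(p)})$. The exponent $\gamma_k(p)$ is explicit, lies between $2/(2k+1)$ and $1/k$, and depends on the arithmetic of $p$. For every rational $p\in[0,1)$ and every $k$, we attain it without inverses and without knowledge of $\kappa$. For irrational $p$, self-correction is impossible. Our method also shows that the classical instability of the simplified Newton iteration is unavoidable: every fixed rational iteration $X\gets F(X,A)$ for $A^{1/2}$ that converges superlinearly on scalars amplifies some matrix perturbation by $\Omega(\sqrt\kappa)$ per step.
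\end{abstract}

\section{Introduction}

Spectral optimizers evaluate a matrix function at every training step, usually in low precision. Muon \cite{muon} approximates the polar factor $UV^\top$ of $G=USV^\top$ by iterating a polynomial. Dong and Sawin \cite{DS} replace the polar factor by $US^pV^\top$. They show that a univariate polynomial iteration cannot compute it, and instead use recurrences that keep $G$, such as
\begin{equation}\label{eq:DS}
X\gets X+c\,(G-XX^\top X)\qquad(p=1/3).
\end{equation}

Keeping $G$ has a second benefit. Newton--Schulz and its coupled variants read $G$ only once, so they cannot undo an error that rotates their state. Recurrence \eqref{eq:DS} can. It can also be started from the answer for a nearby gradient. However, its contraction factor approaches $1$ on ill-conditioned inputs. Is this a defect of one formula, or the price of self-correction? Would higher degree, matrix inverses, or more memory help?

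We settle these questions by finding the optimal exponent of the condition number. Neither degree nor inverses can overcome a limit set by the number of stored matrices (Theorem~\ref{thm:lower}). That limit is attained by a chain of momentum buffers whose friction is computed from the iterate (Theorem~\ref{thm:upper}). For $p=1/3$, the time scale $\kappa^{2/3}$ of \eqref{eq:DS} is optimal with one stored matrix. With two, three and four, the optimal time scales are $\kappa^{4/9}$, $\kappa^{1/3}$ and $\kappa^{2/9}$.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a speed limit for every self-correcting recurrence for $US^pV^\top$, including Muon's case $p=0$.
\item We match it for all rational $p\in[0,1)$ and all $k$, using polynomial recurrences that also converge from the starting value $G$.
\item We determine which recurrences of \cite{DS} are self-correcting and which are optimal.
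\item We prove an instability theorem for all fixed rational iterations for matrix roots. It is sharp for one stored matrix.
\end{itemize}

\section{Self-correcting recurrences for spectral powers}

\paragraph{Motivation:} The design criterion of \cite{DS} is that $y^p$ be an attracting fixed point of a scalar recurrence. This controls errors in the singular values. Rounding, or a change of gradient, also moves the singular vectors. We therefore apply the criterion to the full matrix recurrence.

\paragraph{The computational model:} A \emph{formula} is an expression built from real square matrix variables and $I$ by real linear combinations, products, transposes and inverses. It is defined wherever its inverted subexpressions are invertible. A \emph{$k$-register recurrence} consists of formulas $F=(F_1,\dots,F_k)$ and $P$ in the variables $\bX=(X_1,\dots,X_k)$ and $G$. It repeats $\bX\gets F(\bX,G)$ and finally outputs $P(\bX,G)$. The formulas may be arbitrarily large, but they are the same for all steps, inputs and dimensions.

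We require orthogonal equivariance. That is, for orthogonal $U,V$, replacing every argument $Y$ by $UYV^\top$ preserves the domain of each formula and transforms its value in the same way. On scalars, this is the oddness condition of \cite{DS}.

\paragraph{Self-correction:} A recurrence is \emph{self-correcting for $p$} if there is a function $\xi:(0,1]\to\R^k$ with the following property. For every $G=USV^\top$ with singular values in $(0,1]$, the state $\bX^*=(U\xi_i(S)V^\top)_{i=1}^k$ satisfies
\[
F(\bX^*,G)=\bX^*,\qquad P(\bX^*,G)=US^pV^\top,\qquad \rho(G):=\spr D_{\bX}F(\bX^*,G)<1 .
\]
Here $\spr$ denotes spectral radius and $D_{\bX}F$ is the Fr\'echet derivative. All states near $\bX^*$ then converge to it. We measure the speed by
\[
\gap(\sigma)=\inf\{1-\rho(G): \text{the singular values of $G$ lie in }[\sigma,1]\}.
\]
Since $\|(D_{\bX}F)^n\|\ge\rho(G)^n$, halving every first-order error takes $\Omega(1/\gap(\sigma))$ steps in the worst case. For a normalized input of condition number $\kappa$, we have $\sigma=1/\kappa$.

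\paragraph{The optimal exponent:} Write $p=a/b$ in lowest terms, with $0=0/1$. We are in \emph{Case A} if $a$ is odd and $\gcd(b,2k)=1$, and in \emph{Case B} otherwise. In Case A, let $e_*$ be the least positive multiple of $b$ that is congruent to $1$ modulo $2k$. Define
\begin{tcolorbox}[colback=green!5,colframe=green!40!black,boxrule=0.8pt]
\begin{equation}\label{eq:gamma}
\gamma_k(p)=\frac1k\Bigl(1-\frac1{e_*}\Bigr)\ \text{ in Case A},\qquad\qquad \gamma_k(p)=\frac1k\ \text{ in Case B}.
\end{equation}
\end{tcolorbox}
\noindent The next two theorems are our main result. All proofs are in the appendix.

\begin{theorem}[Speed limit]\label{thm:lower}
Suppose a $k$-register recurrence is self-correcting for $p\in[0,1)$. Then $p$ is rational, and there is a constant $C$, depending on the recurrence, such that
\[
\gap(\sigma)\le 1-\rho(\diag(1,\sigma,\sigma))\le C\sigma^{\gamma_k(p)}\qquad\text{for all }\sigma\in(0,1].
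\]
\end{theorem}

\begin{theorem}[Polynomial recurrences attain the limit]\label{thm:upper}
Let $p\in[0,1)$ be rational and let $k\ge1$. There is a $k$-register recurrence without inverses that is self-correcting for $p$, with
\[
\gap(\sigma)\ge c_0\,\sigma^{\gamma_k(p)}\qquad\text{for all }\sigma\in(0,1].
\]
Moreover, if $G$ has singular values in $[\sigma,1]$, the iterates from $\bX_0=(G,0,\dots,0)$ satisfy
\[
\|P(\bX_n,G)-US^pV^\top\|_2\le C\exp\bigl(-c_0\,\sigma^{\gamma_k(p)}n\bigr).
\]
The constants $c_0,C>0$ depend only on $p$ and $k$.
\end{theorem}

\paragraph{Key ideas in the proofs.} Near $y=0$, the scalar fixed point is a Laurent series $x(t)$ in $t=y^{1/e}$, for some multiple $e$ of $b$. Let $L(s,t)$ be the block of $D_{\bX}F$ that couples the singular values $s^e$ and $t^e$. Continue it to complex $s$ and $t$. When $s^e=\pm t^e$, there is a rotation that fixes $G$ but, with at most two exceptions, moves the state. Thus $\det(I-L)$ vanishes on at least $2e-2$ complex lines through the origin. Stability on \emph{real} inputs prevents this determinant from having poles. It must therefore vanish to high order at the origin, and only $2k$ eigenvalues are available to share that order. For the converse, we design a recurrence in which they share it equally.

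\section{Explicit optimal recurrences}\label{sec:construction}

\paragraph{A chain of momentum buffers.} The registers are an iterate $X$ and buffers $W_1,\dots,W_{k-1}$. A residual $R$ passes through the buffers before reaching $X$. Each buffer is damped by a linear map $\mathcal H$ that depends on $X$ and $G$. Algorithm~\ref{alg} gives the scheme. In each case we choose integers $e,j$ with $j/e=\gamma_k(p)$.

\begin{algorithm}[h]
\caption{Self-correcting spectral power with $k$ registers and small constants $c,\theta>0$.}\label{alg}
\begin{algorithmic}[1]
\State $X\gets G$, and $W_i\gets0$ for $1\le i<k$
\For{each step}
\State Let $W_k$ stand for $R(X,G)$, and update simultaneously:
\State \quad $X\gets X+c\,\theta\,W_1+\Gamma(X,G)$
\State \quad $W_i\gets W_i+c\,(W_{i+1}-\mathcal HW_i)$ for $1\le i<k$
\EndFor
\State \Return $P(X,G)$
\end{algorithmic}
\end{algorithm}

\paragraph{Case A.} Take $e=e_*$ and $j=(e-1)/k$. Then $j$ is even, while $e$ and $ep$ are odd. For odd $n$, write $X^{[n]}=X(X^\top X)^{(n-1)/2}$. The iterate will converge to $X^*=US^{1/e}V^\top$. Set
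\begin{tcolorbox}[colback=green!5,colframe=green!40!black,boxrule=0.8pt]
\begin{equation}\label{eq:caseA}
R=G-X^{[e]},\quad \mathcal HW=\tfrac12\bigl((XX^\top)^{j/2}W+W(X^\top X)^{j/2}\bigr),\quad \Gamma=0,\quad P=X^{[ep]}.
\end{equation}
\end{tcolorbox}
\noindent For example, an optimal two-register recurrence for $p=1/5$ is
\[
X\gets X+c\,\theta\,W,\qquad W\gets W+c\bigl(G-X(X^\top X)^2-\tfrac12XX^\top W-\tfrac12WX^\top X\bigr).
\]

\paragraph{Case B.} Take $j=2b$ and $e=kj$. The iterate will now converge to $X^*=US^{-1/e}V^\top$, from which every integer power of $S^{1/e}$ is available by multiplication.

For $n\in\mathbb Z$, let $l\ge0$ be least with $l\not\equiv n\pmod2$ and $el\ge n$. Let $M_n$ be the product of $l$ factors $G$ followed by $el-n$ factors $X$, with every second factor transposed. The number of factors is odd, and $M_n=US^{n/e}V^\top$ at $X^*$. Put
\[
Q=M_0=G(X^\top X)^{e/2},\quad \Delta=I-Q^\top Q,\quad
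K_\pm=\tfrac12\bigl(Q(G^\top X-X^\top G)\pm(XG^\top-GX^\top)Q\bigr).
\]
The matrices $\Delta$ and $K_\pm$ vanish at $X^*$. Define $\{s^mt^n\}Y=M_mQ^\top YQ^\top M_n$, and extend this linearly to Laurent polynomials in two symbols $s,t$. With $\Pi=2(st)^{e/2}$, set
\begin{equation}\label{eq:caseB}
\begin{gathered}
R=\Bigl\{\frac{(s+t)(st)^{e-1}}{\Pi}\Bigr\}(Q\Delta)-\Bigl\{1+\frac{s^e-t^e}{\Pi}\Bigr\}K_+
+\Bigl\{\frac{(s+t)(s^e+t^e-\Pi)}{(s-t)\,\Pi}\Bigr\}K_-,\\
\mathcal H=\bigl\{\tfrac12(s^j+t^j)\bigr\},\qquad \Gamma=\tfrac1{4e}X\Delta^3,\qquad P=M_{ep}.
\end{gathered}
\end{equation}
The last coefficient of $R$ is a Laurent polynomial because $s^e+t^e-\Pi=(s^{e/2}-t^{e/2})^2$. The terms $K_\pm$ are zero on scalars and correct only the singular vectors. The term $\Gamma$ speeds up the initial growth of $X$. In both cases the formulas are equivariant and contain no inverses.

\paragraph{Attraction.} By equivariance, we may compute derivatives with $U=V=I$. Fix an entry $(\mu,\nu)$ and put $s=S_{\mu\mu}^{1/e}$ and $t=S_{\nu\nu}^{1/e}$. For a perturbation $E$ of $X^*$, let $E_\pm=(E_{\mu\nu}\pm E_{\nu\mu})/2$. We write $\partial Y$ for the $(\mu,\nu)$ entry of the resulting first-order change in a formula $Y$.

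\begin{lemma}[Derivative of the residual]\label{lem:derivative}
At $X^*$, the formulas $R$ and $\Gamma$ vanish, $\partial\Gamma=0$, and $\mathcal H$ multiplies the $(\mu,\nu)$ entry by $(s^j+t^j)/2$. Moreover, $\partial R=-\phi_+E_+-\phi_-E_-$, where
\[
\phi_\pm=\frac{s^e\mp t^e}{s\mp t}\ \text{ in Case A},\qquad
\phi_+=(s+t)\frac{s^e-t^e}{s-t},\quad\phi_-=s^e+t^e\ \text{ in Case B}.
\]
\end{lemma}

In both cases $\phi_\pm$ is comparable to the $k$th power of the friction $(s^j+t^j)/2$. This is why one choice of constants works at every scale.

\begin{lemma}[Attracting fixed point]\label{lem:attract}
For sufficiently small $\theta$, and then sufficiently small $c$, Algorithm~\ref{alg} is self-correcting at $(X^*,0,\dots,0)$, with $\gap(\sigma)\ge c_0\sigma^{j/e}$ for some $c_0>0$.
\end{lemma}

\paragraph{Convergence from $G$.} Started from $G$, the algorithm acts on each singular value separately. After rescaling, it becomes
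\begin{equation}\label{eq:scalar}
u^+=u+h\theta w_1+g(u),\qquad w_i^+=(1-hf(u))w_i+hw_{i+1}\quad(1\le i<k),\qquad w_k=r(u),
\end{equation}
where $+$ marks the next iterate. For some integers $n_0,n_1\ge0$, the functions are
\begin{align*}
\text{Case A:}\quad&f=u^j, &&r=1-u^e, &&g=0,\\
\text{Case B:}\quad&f=u^{n_0}, &&r=u^{n_1}(1-u^{2e}), &&g=\tfrac1{4e}u(1-u^{2e})^3.
\end{align*}
The friction $f$ starts out almost zero, so we must rule out a large overshoot.

\begin{lemma}[Scalar convergence]\label{lem:scalar}
For each sufficiently small $\theta>0$ there is $C$ with the following property. Let $h,u_0\in(0,1]$, and start \eqref{eq:scalar} with $w_1=\dots=w_{k-1}=0$. Then, for all $n$,
\[
0<u_n\le 3/2\qquad\text{and}\qquad|u_n-1|\le\exp\bigl(-h\theta(n-N)/4\bigr),
\]
where $N\le C/h$ in Case A and $N\le C(1+\log(1/u_0))$ in Case B.
\end{lemma}

\section{Analysis of existing iterations}

\paragraph{The Muon$^p$ recurrences.} For odd $a,b$, Dong and Sawin use the polynomial $x+c(y^a-x^b)$. Otherwise they use $x+(y^{2a}-x^{2b})(c_1x+c_2y)$. Their evaluation rule \cite[Theorem 2.3]{DS} turns these into
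\begin{align}
X&\gets X+c\,(G^{[a]}-X^{[b]}),\label{eq:DSodd}\\
X&\gets X+(c_1X+c_2G)\bigl((G^\top G)^a-(X^\top X)^b\bigr).\label{eq:DSeven}
\end{align}

\begin{lemma}[Gaps of the Muon$^p$ recurrences]\label{lem:DS}
For $0<c<2/b$, recurrence \eqref{eq:DSodd} is self-correcting with $\gap(\sigma)=\Theta(\sigma^{p(b-1)})$. Recurrence \eqref{eq:DSeven} is not self-correcting for any $c_1,c_2$.
\end{lemma}

Thus \eqref{eq:DSodd} has the optimal one-register exponent exactly when $a=1$. For $a>1$, it is better to iterate toward the power $1/b$ and take the $a$th power at the end. The lemma does not affect the exact-arithmetic convergence proved in \cite{DS}. Table~\ref{tab} compares the exponents.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$p$ & Recurrence of \cite{DS} & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\midrule
$1/5$ & $4/5$ & $4/5$ & $2/5$ & $8/25$ & $6/25$\\
$1/3$ & $2/3$ & $2/3$ & $4/9$ & $1/3$ & $2/9$\\
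$1/2$ & not self-correcting & $1$ & $1/2$ & $1/3$ & $1/4$\\
$3/5$ & $12/5$ & $4/5$ & $2/5$ & $8/25$ & $6/25$\\
$13/15$ & $182/15$ & $14/15$ & $22/45$ & $1/3$ & $26/105$\\
\bottomrule
\end{tabular}
\caption{Exponents $\gamma$ with $\gap(\sigma)=\Theta(\sigma^\gamma)$. Smaller is better. The last four columns give the optimum $\gamma_k(p)$.}\label{tab}
\end{table}

\paragraph{Fast iterations for matrix roots are unstable.} The iteration $X\gets(X+X^{-1}A)/2$ converges quadratically to $A^{1/2}$ in exact arithmetic. Yet it amplifies some perturbations by $(\sqrt\kappa-1)/2$ per step \cite{H86}. We show that no rearrangement or higher-order variant avoids this.

Let $F=(F_1,\dots,F_k)$ and $P$ be formulas in $\bX$ and $A$ \emph{without transposes}. We no longer assume orthogonal equivariance. Let $p=a/b\in(0,1)$. Assume that for each scalar $y\in(0,1]$ there is $\xi(y)\in\R^k$ with
\begin{equation}\label{eq:scalarhyp}
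F(\xi(y),y)=\xi(y),\qquad P(\xi(y),y)=y^p,\qquad \rho(y):=\spr D_xF(\xi(y),y)<1.
\end{equation}
For symmetric $A$ with eigenvalues in $(0,1]$, put $\rho(A)=\spr D_{\bX}F(\xi(A),A)$.

\begin{theorem}[Speed forces instability]\label{thm:roots}
Under these assumptions, the following hold.
\begin{enumerate}
\item If $\sup_A\rho(A)<\infty$, then $1-\rho(y)=O(y^{(1-1/b)/k})$.
\item If $\sup_y\rho(y)<1$, there are $c_0>0$ and $2\times2$ matrices $A$ of arbitrarily large condition number $\kappa$ with
\[
\rho(A)\ge c_0\,\kappa^{\lfloor b/2\rfloor/(bk)}.
\]
\end{enumerate}
For $k=1$, both exponents are sharp for every $b\ge2$.
\end{theorem}

A one-register iteration that converges superlinearly on scalars has $\rho(y)=0$. For the square root, part 2 then gives $\rho(A)\ge c_0\sqrt\kappa$. The stable coupled iterations of \cite{H97} fall outside \eqref{eq:scalarhyp} because their fixed points come in continuous families.

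\section{Related work}

\paragraph{Fractional powers in optimizers.} Our starting point is the work of Dong and Sawin \cite{DS}, from which we take odd recurrences that retain $G$ and the scalar attraction criterion. For $k=1$ and $a=1$, our Case A is their recurrence. Qi et al.\ \cite{Qi} compute selected powers by coupled Newton--Schulz iterations. Shumaylov et al.\ \cite{Freon} report that polynomial iterations for fractional powers are unstable in practice, and use a coupled rational iteration. Coupled methods converge much faster from a cold start than ours, but they do not consult $G$ again. CacheMuon \cite{Cache} reuses work across optimizer steps, a setting in which correcting a stale state is useful.

\paragraph{Stability of matrix iterations.} Testing stability with the Fr\'echet derivative, one pair of eigenvalues at a time, is standard \cite{H86,H08}. It has exposed the instability of many root iterations and guided the design of stable coupled forms \cite{H97,BHM,GH}. The stable but slow iteration $X\gets X+c(A-X^2)$ is due to Visser \cite[Chapter 6]{H08}. Jain et al.\ \cite{Jain} prove upper and lower bounds for gradient descent toward the square root. Gao, Kressner and Shao \cite{GKS} note that simplified Newton is unsuitable for refining a low-precision square root, and solve Sylvester equations instead. These analyses concern particular iterations or families. We know of no earlier bound that covers all formulas.

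\paragraph{Memory in stationary methods.} Momentum goes back to Polyak \cite{Polyak}. Arjevani, Shalev-Shwartz and Shamir \cite{ASS} prove a $\kappa^{1/k}$ lower bound for stationary $k$-step methods on quadratics. We borrow their step of bounding a spectral radius through the value of the characteristic polynomial at $1$. They control this value by restricting the preconditioner, since one inverse would solve their problem. Here inverses are free, and the value is controlled by the branching of $y^p$ and by equivariance. Their matching methods require expensive precomputation for $k\ge3$, whereas Algorithm~\ref{alg} obtains its friction from the root it is computing.

\section{Conclusion}

The best rate at which a fixed recurrence for $US^pV^\top$ can forget errors is determined by its memory and the arithmetic of $p$. With $k$ registers, the time scale is exactly $\kappa^{\gamma_k(p)}$. Thus every positive exponent can be beaten with enough memory, but no fixed recurrence has a time scale polylogarithmic in $\kappa$.

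These results concern local contraction of the whole state for square invertible inputs. The model excludes step-dependent coefficients and scalar operations such as norms. We have not optimized constants or run training experiments. In particular, the Case B recurrence has high degree and is meant to establish sharpness. Tuning \eqref{eq:caseA} for warm starts, and finding the best dependence of its constants on $k$, are natural next steps.

\appendix
\section{Appendix}

We first establish four lemmas and deduce Theorems~\ref{thm:lower} and~\ref{thm:roots}. We then prove the lemmas about explicit recurrences, followed by Theorem~\ref{thm:upper}.

\subsection{Proofs of the lower bounds}

Let $\mathcal A$ be the field of real Laurent series in one variable that have finitely many negative powers and converge in a punctured complex disc. Let $\mathcal A_2$ be the ring of finite sums $\sum_i f_i(s)g_i(t)$ with $f_i,g_i\in\mathcal A$. An element of $\mathcal A$ that vanishes along a sequence tending to $0$ is zero. One that is bounded along such a sequence has no pole.

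We use two classical facts.
\begin{itemize}
\item A semialgebraic subset of $(0,1]\times\R^k$ with discrete fibers is, over some interval $(0,y_0)$, a finite union of graphs of continuous maps with algebraic coordinates \cite[Chapter 2]{BCR}.
\item (Newton--Puiseux.) The roots of a nonzero polynomial over $\mathcal A$ are convergent complex Laurent series in $t^{1/m}$, for some $m$, with finitely many negative powers \cite[Chapter 7]{Fischer}.
\end{itemize}

\begin{lemma}[Branches]\label{lem:branch}
Suppose formulas $F,P$ satisfy \eqref{eq:scalarhyp} for a real number $p$. Then $p=a/b$ is rational. There are finitely many \emph{branches} $(e,x)$, with $e$ a positive multiple of $b$ and $x\in\mathcal A^k$, such that every sufficiently small $y$ has $\xi(y)=x(y^{1/e})$ for some branch. Each branch has these properties:
\begin{enumerate}
\item The set $T$ of small $t>0$ with $\xi(t^e)=x(t)$ accumulates at $0$.
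\item $F(x(t),t^e)=x(t)$ and $P(x(t),t^e)=t^{ep}$ for all small $t\ne0$.
\item If $\zeta^e=1$ and $\zeta\ne1$, then $x(\zeta t)\not\equiv x(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the pairs $(y,x)$ at which $F$ is defined, $F(x,y)=x$, and $\det(I-D_xF)\neq0$. This set is semialgebraic and contains the graph of $\xi$. Its fibers are discrete by the inverse function theorem. By the two facts above, near $y=0$ it is a finite union of graphs $y\mapsto x(y^{1/e})$ with $x\in\mathcal A^k$. Keep those that $\xi$ meets at arbitrarily small $y$. This gives (1).

Choose each $e$ minimal. If $x$ were invariant under a root of unity of order $m>1$ dividing $e$, it would be a series in $t^m$. This contradicts minimality and proves (3).

Along a branch, each inverted subexpression is nonzero on $T$. By induction, every subexpression is therefore an element of $\mathcal A$ and is defined for small $t\neq0$. The series $P(x(t),t^e)$ equals $t^{ep}$ on $T$. Comparing leading exponents gives $ep\in\mathbb Z$, so $p$ is rational and $b\mid e$. The identities in (2) hold on $T$, hence identically.
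\end{proof}

\begin{lemma}[Off-diagonal blocks]\label{lem:block}
Fix a branch, and evaluate $F$ at $G=\diag(s^e,t^e)$ and $X_i=\diag(x_i(s),x_i(t))$. Its derivative in $(\bX,G)$ maps off-diagonal perturbations to off-diagonal perturbations, with coefficients in $\mathcal A_2$. For larger diagonal inputs, the same coefficients describe the corresponding pair of entries. If $F$ has no transposes, the $(1,2)$ entries and the $(2,1)$ entries are not mixed.
\end{lemma}

\begin{proof}
Every subexpression $Y$ has value $\diag(v_Y(s),v_Y(t))$ with $v_Y\in\mathcal A$. Denote first-order changes by primes. Then
\[
(YZ)'_{12}=Y'_{12}v_Z(t)+v_Y(s)Z'_{12},\qquad
(Y^{-1})'_{12}=-\frac{Y'_{12}}{v_Y(s)v_Y(t)},\qquad (Y^\top)'_{12}=Y'_{21}.
\]
The analogous rules hold for every entry in every dimension. Induction on the formula proves the claims.
\end{proof}

\begin{lemma}[Boundedness and vanishing]\label{lem:vanish}
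Let $D\in\mathcal A_2$ be bounded on $T\times T$, where $T\subset(0,\infty)$ accumulates at $0$. If $D(\zeta t,t)\equiv0$ for $q$ distinct nonzero complex numbers $\zeta$, then $D(t,t)=O(t^q)$.
\end{lemma}

\begin{proof}
Write $D=\sum_md_m(t)s^m$ with $d_m\in\mathcal A$. For each small $t\in T$, the function $D(\cdot,t)$ is bounded along $T$ and so has no pole. Hence, for $m<0$, $d_m$ vanishes at all small $t\in T$ and is zero. The same argument applies to the other variable, so $D$ is a convergent power series.

Write $D=\sum_{n\ge0}D_n$ with $D_n$ homogeneous of degree $n$. Since $D(\zeta t,t)=\sum_nD_n(\zeta,1)t^n$, each polynomial $D_n(\cdot,1)$ has $q$ roots. Thus $D_n=0$ for $n<q$.
\end{proof}

\begin{lemma}[The gap has integer order]\label{lem:integer}
Let $L(t)$ be a square matrix over $\mathcal A$ with $\spr L(t)<1$ on a set $T\subset(0,\infty)$ accumulating at $0$. Then $1-\spr L(t)=\Theta(t^j)$ as $t\downarrow0$, for an integer $j\ge0$. If $L(-t)=L(t)$, then $j$ is even.
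\end{lemma}

\begin{proof}
Each eigenvalue $\lambda$ is a Laurent series in some $t^{1/m}$. It is bounded on $T$, so it has no pole. It suffices to show that $1-|\lambda|$ has a positive leading coefficient and integer order. This is clear if $|\lambda(0)|<1$.

Otherwise write $\log\lambda=\sum_{n\ge0}\ell_nt^{n/m}$. For each $\omega$ with $\omega^m=1$, the series $\sum_n\ell_n\omega^nt^{n/m}$ is also the logarithm of an eigenvalue. Its real part is therefore negative on $T$. Let $n$ be least such that $\operatorname{Re}(\ell_n\omega^n)\ne0$ for some $\omega$. These $m$ real parts are all nonpositive and are not all zero. Hence $\sum_\omega\omega^n\ne0$, which forces $m\mid n$. They then all equal $\operatorname{Re}\ell_n<0$, so $1-|\lambda|=\Theta(t^{n/m})$.

If $L$ is even, apply this argument in the variable $t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Self-correction on $1\times1$ inputs gives \eqref{eq:scalarhyp}, so $p$ is rational by Lemma~\ref{lem:branch}. The first inequality holds by definition. Since $1-\rho\le1$, it suffices to prove the second for small $\sigma$, one branch at a time.

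Fix a branch $(e,x)$. Let $L(s,t)$ be the $2k\times2k$ matrix by which $D_{\bX}F$ acts on off-diagonal entries in Lemma~\ref{lem:block}. Put $D=\det(I-L)\in\mathcal A_2$. On $T\times T$ we have $\spr L<1$, and therefore $|D|\le4^k$.

\emph{Step 1: zeros of $D$.} Let $\Sigma_\pm=\left(\begin{smallmatrix}0&1\\\pm1&0\end{smallmatrix}\right)$, and let $O_\tau=\exp(\tau\Sigma_-)$, a rotation. By equivariance, applying $Y\mapsto O_\tau^{\mp1}YO_\tau$ to $G$ and to every register preserves the fixed point equation. At $\tau=0$, this moves $\diag(\alpha,\beta)$ with velocity $(\alpha\mp\beta)\Sigma_\pm$. Differentiating the fixed point equation gives
\begin{equation}\label{eq:ward}
(I-L(s,t))\,\bigl((x_i(s)\mp x_i(t))\Sigma_\pm\bigr)_{i=1}^k=(s^e\mp t^e)\,D_GF[\Sigma_\pm].
\end{equation}
By Lemma~\ref{lem:block}, $D_GF[\Sigma_\pm]$ has entries in $\mathcal A_2$. So \eqref{eq:ward} is an identity of Laurent series and holds for small nonzero complex $s,t$. Setting $s=\zeta t$, we find that $D(\zeta t,t)\equiv0$ in each of these situations:
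\[
\zeta^e=1\ \text{ and }\ x(\zeta t)\not\equiv x(t);\qquad\qquad
\zeta^e=-1\ \text{ and }\ x(\zeta t)\not\equiv-x(t).
\]
By Lemma~\ref{lem:branch}(3), the first holds for $e-1$ values of $\zeta$.

Call $\zeta$ exceptional if $\zeta^e=-1$ and $x(\zeta t)\equiv-x(t)$. The ratio of two exceptional values is an $e$th root of unity that leaves $x$ unchanged, so there is at most one. Its inverse is also exceptional, so it must be $-1$. In that event $e$ is odd and $x(-t)=-x(t)$, and we call the branch \emph{odd}. Lemma~\ref{lem:vanish} now gives
\begin{equation}\label{eq:order}
D(t,t)=O(t^{2e-2})\ \text{ on an odd branch},\qquad D(t,t)=O(t^{2e-1})\ \text{ otherwise}.
\end{equation}

\emph{Step 2: the order of the gap.} By Lemma~\ref{lem:integer}, $1-\spr L(t,t)=\Theta(t^j)$ for an integer $j$. Multiplying $|1-\lambda|$ over the eigenvalues of $L(t,t)$ gives
\begin{equation}\label{eq:product}
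(1-\spr L(t,t))^{2k}\le|D(t,t)|.
\end{equation}
If the branch is not odd, \eqref{eq:order} and \eqref{eq:product} give $2kj\ge2e-1$. Hence $kj\ge e$, and $j/e\ge1/k\ge\gamma_k(p)$.

If the branch is odd, they give $kj\ge e-1$, so only the case $e=kj+1$ remains. Equivariance with $U=-I$ and $V=I$ shows that $F$ and $P$ are odd. Thus $L(-t,-t)=L(t,t)$, and $j$ is even. Also $t^{ep}=P(x(t),t^e)$ is odd in $t$, so $a$ is odd. Now $e$ is a multiple of $b$ congruent to $1$ modulo $2k$. We are therefore in Case A with $e\ge e_*$, and
\[
j/e=(1-1/e)/k\ge\gamma_k(p).
\]

Finally, let $\sigma=t^e$ with $t\in T$. The matrix $L(t,t)$ is a block of $D_{\bX}F$ at $G=\diag(1,\sigma,\sigma)$. Hence $1-\rho(G)=O(\sigma^{j/e})=O(\sigma^{\gamma_k(p)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
Fix a branch. Let $L(s,t)$ now be the $k\times k$ block acting on the $(1,2)$ entries, and put $D=\det(I-L)$. At $s=t$, the rules in the proof of Lemma~\ref{lem:block} are the scalar rules of differentiation. So $L(t,t)$ is the scalar Jacobian, and
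\begin{equation}\label{eq:rootdet}
(1-\rho(t^e))^k\le|D(t,t)|\le2^k\qquad(t\in T).
\end{equation}
Formulas without transposes commute with similarity. Conjugate the fixed point equation by $\left(\begin{smallmatrix}1&\tau\\0&1\end{smallmatrix}\right)$ and differentiate at $\tau=0$. This gives
\[
(I-L(s,t))(x(s)-x(t))=(s^e-t^e)B(s,t)\qquad\text{with }B\in\mathcal A_2^k.
\]
Thus $D(\zeta t,t)\equiv0$ for the $e-1$ values $\zeta\neq1$ with $\zeta^e=1$.

For part 1, $D$ is bounded on $T\times T$. Lemma~\ref{lem:vanish} and \eqref{eq:rootdet} give $(1-\rho(y))^k=O(y^{1-1/e})$ along each branch. Since $e\ge b$, the claim follows.

For part 2, split $D$ into homogeneous parts $D_n$, which are Laurent polynomials. By \eqref{eq:rootdet}, $D(t,t)$ has order exactly zero, so $D_0(1,1)\ne0$. The nonzero Laurent polynomial $D_0(z,1)$ vanishes at $e-1$ distinct nonzero points. Its extreme exponents therefore differ by at least $e-1$. So $D$ contains a monomial $(s/t)^n$ with $|n|\ge\lfloor e/2\rfloor$.

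It follows that $D$ has a pole of order $q\ge\lfloor e/2\rfloor$ in one variable, say $s$. Fix a small $t_0\in T$ at which the coefficient of $s^{-q}$ is nonzero. Take $A=\diag(s^e,t_0^e)$ with $s\to0$ in $T$. Then $\kappa=(t_0/s)^e$ and
\[
(1+\rho(A))^k\ge|D(s,t_0)|=\Omega(\kappa^{q/e}).
\]
Since $b\mid e$, we have $\lfloor e/2\rfloor/e\ge\lfloor b/2\rfloor/b$. This proves part 2.

For sharpness take $P=X^a$, and let $s,t$ range over the eigenvalues of $A^{1/b}$. The derivative of $X+(A-X^b)/b$ has eigenvalues $1-\frac1b\sum_{i=0}^{b-1}s^it^{b-1-i}\in[0,1)$. For this iteration $1-\rho(y)=y^{1-1/b}$, matching part 1. With $l=\lfloor(b-1)/2\rfloor$, the derivative of $X+X^{-l}(A-X^b)X^{l+1-b}/b$ has eigenvalues $1-\frac1b\sum_{i=0}^{b-1}(s/t)^{i-l}$. For this iteration $\rho(y)=0$ and $\rho(A)=O(\kappa^{\lfloor b/2\rfloor/b})$, matching part 2.
\end{proof}

\subsection{Proofs for the explicit recurrences}

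\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
Suppose $X$ is diagonal, with entries $\alpha,\beta$ in positions $\mu,\nu$. Then $\partial(X^\top X)=\alpha E_{\mu\nu}+\beta E_{\nu\mu}$, and the product rule gives
\begin{equation}\label{eq:gram}
\partial\bigl((X^\top X)^n\bigr)=\frac{\alpha^{2n}-\beta^{2n}}{\alpha^2-\beta^2}\bigl((\alpha+\beta)E_++(\alpha-\beta)E_-\bigr).
\end{equation}
Such quotients are read as polynomials, so $\alpha=\beta$ is allowed.

In Case A, the claims about $\mathcal H$ and $\Gamma$, and the vanishing of $R$, are immediate. By \eqref{eq:gram}, the coefficient of $E_\pm$ in $\partial X^{[e]}$ is
\[
t^{e-1}+s\,\frac{s^{e-1}-t^{e-1}}{s\mp t}=\frac{s^e\mp t^e}{s\mp t}.
\]

In Case B, we have $Q=I$ and $M_n=S^{n/e}$ at $X^*$. Hence $\{\psi\}$ multiplies the $(\mu,\nu)$ entry by $\psi(s,t)$. Since $\Delta$ and $K_\pm$ vanish, $R$, $\Gamma$ and $\partial\Gamma$ vanish too. For the same reason, the variation of the operators $\{\psi\}$ does not contribute to $\partial R$. Directly,
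\begin{align*}
\partial(G^\top X-X^\top G)&=(s^e-t^e)E_++(s^e+t^e)E_-,\\
\partial(XG^\top-GX^\top)&=-(s^e-t^e)E_++(s^e+t^e)E_-.
\end{align*}
So $\partial K_+=(s^e+t^e)E_-$ and $\partial K_-=(s^e-t^e)E_+$. Put $\Phi=(s^e-t^e)/(s-t)$. Using \eqref{eq:gram} with $\alpha=1/s$ and $\beta=1/t$,
\[
\partial(Q\Delta)=-(s^e+t^e)\,\partial\bigl((X^\top X)^{e/2}\bigr)
=-\frac{(s^e+t^e)\,\Phi}{(s+t)(st)^{e-1}}\bigl((s+t)E_+-(s-t)E_-\bigr).
\]
The three terms of \eqref{eq:caseB} therefore give
\begin{align*}
\partial R={}&-\frac{s^e+t^e}{\Pi}\bigl((s+t)\Phi E_+-(s^e-t^e)E_-\bigr)
-\Bigl(1+\frac{s^e-t^e}{\Pi}\Bigr)(s^e+t^e)E_-\\
&+\frac{s^e+t^e-\Pi}{\Pi}(s+t)\Phi E_+\\
={}&-(s+t)\Phi E_+-(s^e+t^e)E_-.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attract}]
The state $(X^*,0,\dots,0)$ is fixed and has output $US^pV^\top$. Put $m=(s^j+t^j)/2\le1$. The multipliers $m$ and $\phi_\pm$ are symmetric in $s,t$. So the derivative splits into $k\times k$ blocks, one for each symmetric or skew coordinate. By Lemma~\ref{lem:derivative}, with $\phi=\phi_\pm$, each block is
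\[
z_0^+=z_0+c\theta z_1,\qquad z_i^+=z_i+c(z_{i+1}-mz_i)\quad(1\le i<k),\qquad z_k=-\phi z_0.
\]
Its eigenvalues are $1+cm\lambda$, where
\begin{equation}\label{eq:char}
\lambda(\lambda+1)^{k-1}=-\vartheta,\qquad\vartheta=\theta\phi/m^k.
\end{equation}
Both $\phi$ and $m^k$ are homogeneous of degree $kj$ and positive on the closed quadrant minus the origin. For small $\theta$, the number $\vartheta$ thus lies in a compact subset of $(0,1/k]$ that does not depend on $s,t$.

Suppose a root of \eqref{eq:char} had $\operatorname{Re}\lambda\ge0$. Then $|\lambda+1|\ge1$, so $|\lambda|\le\vartheta$ and $|\arg(\lambda+1)|\le\vartheta$. The left side would have argument at most $\pi/2+(k-1)\vartheta<\pi$ in absolute value, which is impossible.

By compactness, all roots satisfy $\operatorname{Re}\lambda\le-\eta$ for a fixed $\eta>0$. They also satisfy $|\lambda|\le2$, since $\vartheta\le1$. For $c\le\eta/4$,
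\[
|1+cm\lambda|^2\le1-2cm\eta+4c^2m^2\le1-cm\eta .
\]
Since $m\ge\sigma^{j/e}$, we conclude that $\gap(\sigma)\ge c\eta\,\sigma^{j/e}/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
We choose a small $\delta\in(0,1/2)$ first, and then $\theta$. Constants in $O(\cdot)$ depend only on $k,f,r,g$. In both cases $0\le f,r\le1$ on $[0,1]$, with $f(1)=1$, $r(1)=0$ and $\beta:=-r'(1)\ge1$. Also $g(u)=\alpha(u)(1-u)$, where $0\le\alpha\le1/2$ on $[0,1+\delta]$ if $\delta$ is small.

\emph{Step 1: contraction near the fixed point.} Put $v=1-u$ and $d_i=w_i-\beta v$ for $1\le i\le k$. Define
\[
\|d\|=\sum_{i<k}2^i|d_i|,\qquad M=|v|+\|d\|,\qquad\Lambda=|v|+2\theta\|d\|.
\]
Suppose $\Lambda\le\delta$. Then $|v|\le\delta$, so $d_k$ and $(1-f(u))w_i$ are $O(\delta M)$. From \eqref{eq:scalar},
\begin{align*}
v^+&=(1-\alpha-h\theta\beta)v-h\theta d_1,\\
d_i^+&=(1-h)d_i+hd_{i+1}+\alpha\beta v+O(h(\delta+\theta)M)\qquad(i<k).
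\end{align*}
Assume $2^{k+1}\theta\beta\le1$. Taking absolute values,
\begin{align*}
|v^+|&\le(1-\alpha-h\theta\beta)|v|+\tfrac12h\theta\|d\|+O(h\theta\delta M),\\
\|d^+\|&\le(1-h/2)\|d\|+2^k\alpha\beta|v|+O(h(\delta+\theta)M).
\end{align*}
In $\Lambda^+$, the terms containing $\alpha$ have a nonpositive sum. For small $\delta$ and $\theta$, we obtain
\[
\Lambda^+\le\Lambda-h\theta\bigl(\beta|v|+\tfrac12\|d\|\bigr)+O(h\theta(\delta+\theta)M)
\le\Lambda-\tfrac14h\theta M\le(1-h\theta/4)\Lambda .
\]
So once $\Lambda\le\delta$, it decays geometrically from then on.

\emph{Step 2: the buffers stay small during the approach.} Let $N\le\infty$ be the first time at which $u\ge1-\delta/2$. Fix a finite $n\le N$. Before time $n$, induction shows that every $w_i$ is nonnegative and $u$ does not decrease.

Put $z_i=\theta w_i$. For $i<k$, let $B_i$ be the maximum of $z_i$ over times $0,\dots,n$. Put $B_k=\theta$ and $B=\max_{i\le k}B_i$. Let $I_i$ be $h$ times the sum of $z_i$ over times $0,\dots,n-1$. Since $u+g(u)\le1$ on $[0,1]$, we have $I_1\le u_n\le1+B$. Before time $n$,
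\begin{equation}\label{eq:twosided}
h(z_{i+1}-z_i)\le z_i^+-z_i\le hz_{i+1}\qquad(i<k).
\end{equation}
Summing the left inequality gives $I_{i+1}\le I_i+B$, and so $I_i\le1+iB$. Multiply the right inequality by $z_i^++z_i$ and sum up to the time at which $z_i$ is largest. This gives
\[
B_i^2\le B_{i+1}(2I_i+B)\le KB_{i+1},\qquad K=2k(1+B).
\]
Thus $(B_i/K)^2\le B_{i+1}/K$ and $B_k/K\le\theta$, whence $B\le K\theta^{2^{-k}}$. For small $\theta$, this implies
\begin{equation}\label{eq:B}
B\le4k\,\theta^{2^{-k}}.
\end{equation}

\emph{Step 3: the approach ends.} In Case A, $r\ge r_0>0$ on $[0,1-\delta/2]$. So $nh\theta r_0\le I_k\le1+kB$, which gives $N\le C/h$. In Case B, $g(u)\ge g_0u$ on that interval for some $g_0>0$. So $u$ grows geometrically, and $N\le C(1+\log(1/u_0))$.

At time $N$ we have $-B\le v\le\delta/2$ and $\theta\|d\|=O(B)$. By \eqref{eq:B}, $\Lambda\le\delta$ if $\theta$ is small enough. Step 1 proves the lemma for $n\ge N$. For $n<N$, it follows from $0<u_n<1$.
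\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:DS}]
By the Case A computation in Lemma~\ref{lem:derivative}, the derivative of \eqref{eq:DSodd} has eigenvalues $1-c(s^b\mp t^b)/(s\mp t)$. Here $s,t\in[\sigma^p,1]$ are singular values of the fixed point. Each quotient lies between $\frac12\max(s,t)^{b-1}$ and $b\max(s,t)^{b-1}$. Since $0<cb<2$, the gap is $\Theta(\sigma^{p(b-1)})$.

Recurrence \eqref{eq:DSeven} fixes $OUS^pV^\top$ for every orthogonal $O$. In dimension at least two, its derivative therefore has the eigenvalue $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\theta$ small enough for Lemmas~\ref{lem:attract} and~\ref{lem:scalar}, and then choose $c\le1$ as in Lemma~\ref{lem:attract}. Since $j/e=\gamma_k(p)$, that lemma gives the bound on the gap.

By equivariance, the iterates from $(G,0,\dots,0)$ are diagonal in the bases $U,V$. Consider a singular value $y=t^e$, and put $h=ct^j$. Let $\varepsilon=1$ in Case A and $\varepsilon=-1$ in Case B. Write the corresponding entries of $X$ and $W_i$ as $t^\varepsilon u$ and $t^{\varepsilon+ij}w_i$.

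In Case A, $\mathcal H$ multiplies by $t^ju^j$, and $R=t^{1+kj}(1-u^e)$. In Case B, $M_n$ is $t^n$ times a nonnegative power of $u$, while $Q=u^e$ and $K_\pm=0$. Hence $\mathcal H$ multiplies by $t^ju^{n_0}$, and
\[
R=t^{-1+kj}u^{n_1}(1-u^{2e}),\qquad\Gamma=t^{-1}g(u).
\]
In both cases Algorithm~\ref{alg} becomes \eqref{eq:scalar}, with $u_0=t^{e-\varepsilon}\in(0,1]$.

The quantity $hN$ in Lemma~\ref{lem:scalar} is bounded independently of $t$. In Case B, this holds because $t^j(1+\log(1/t))$ is bounded on $(0,1]$. Therefore
\[
|u_n-1|\le C\exp\bigl(-c\theta\,y^{j/e}n/4\bigr).
\]
The output entry is $y^p$ times a fixed nonnegative power of $u_n\in(0,3/2]$. So it differs from $y^p$ by $O(|u_n-1|)$. Taking the maximum over the singular values $y\ge\sigma$ completes the proof.
\end{proof}

\end{document}
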